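# Attribute-Guided Generation without Attribute Labels: An Exact Identifiability Criterion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribute-guided generators control an image through binary switches and are usually trained on annotated attributes. We determine when class labels alone are enough. In our models each attribute switches the mechanisms of its own latent coordinates, all mechanisms have positive densities, and the generator is injective. The latent dimension, the causal graph, the number of attributes and the table of attributes of each class are all unknown.

We give a combinatorial condition on the table, *rigidity*, that is necessary and sufficient for recovery whatever the mechanisms are. If it holds, every model that fits the class distributions has the true attributes and the true distribution for every attribute combination, seen or unseen. If it fails, there is a smooth counterexample. A table with $m$ attributes is rigid whenever its row differences generate $\mathbb Z^m$. For rigid tables and bounded log-likelihood ratios, a fit within $\varepsilon$ in total variation gives error $O(\sqrt\varepsilon)$ on all combinations, regardless of the size of the fitted model.

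## 1 INTRODUCTION

Controllable generation requires switches that correspond to real factors of the data. Attribute-guided models obtain such switches from annotations such as "beard" or "eyeglasses". A recent framework [1] gives each attribute a mask over the latent coordinates, together with an "on" and an "off" mechanism. Its identifiability theorem covers independent scalar factors with known attribute labels. The theorem uses a *variability condition* (A4 in [1]): for each attribute, two observed label vectors differ in that attribute only.

Annotations are often unavailable. Appendix B of [1] reports that meaningful attributes can emerge from class labels alone, with an $\ell_1$ penalty on the inferred labels, but gives no guarantee. A guarantee must overcome two difficulties: **spurious attributes** and **imperfect fit**.

First, the learner chooses its own attributes, latent dimension and causal graph. It can add a switch for any division of the classes into two groups and use later mechanisms to compensate for it. Linear relations among the log-densities do not rule this out. With $m$ attributes and $m+1$ affinely independent classes, there are no such relations.

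Second, training matches distributions only approximately. The density of an unseen combination is a product of class densities with some negative exponents, so small errors can be amplified. A large learner might also spread one spurious attribute over many weak coordinates.

**Our Contribution.** We resolve both difficulties for binary attributes with disjoint masks, positive mechanisms and injective generators.

- For every class–attribute table, we characterize the sets of spurious attributes that can occur in an exact fit. This yields a necessary and sufficient condition for recovery over all mechanisms (Theorem 1).
- Under this condition and a tail bound on the log-likelihood ratios, recovery is stable, uniformly over learners of every size (Theorem 2).
- The variability condition of [1] implies ours, so under it the attribute labels can be replaced by class labels (Section 4).

The positive results need no independence, smoothness, genericity or sparsity penalty. For an exact fit, the condition can be checked on the learned table instead of the unknown true one.

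## 2 RELATED WORK

**Identifiable Concepts.** Nonlinear ICA identifies conditionally independent factors when an auxiliary variable changes their distributions sufficiently [2]. Zheng, Xie and Zhang [3] recover a class–concept structure using conditional independence, an $\ell_0$ constraint and span conditions on Jacobians. BISCUIT [4] recovers hidden binary switches from time series, under conditional independence and variability assumptions.

**Causal Representation Learning.** A class can be viewed as a soft intervention on an unknown set of latent variables. The closest work is that of Varıcı et al. [5]. They treat full-rank designs under linear mixing and a regularity condition, and the use of integer combinations of environments appears there. Later results use linear models [6], restricted noise models with sufficient changes [7], or paired samples of the same unit [8]. These works recover latent variables and graphs, which our assumptions do not determine. We recover the switches and all their joint effects, from unpaired data and without those restrictions.

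**Composition and Cut Geometry.** With known attributes, products of density ratios describe unseen combinations [9, 10, 11]. Binary matrix factorization is unique when the affine hull of the factors contains no further binary vectors [12]. Our criterion also handles tables where further binary vectors exist. Its main tool is the Hellinger transform [13] with a standard Jensen argument. For independent Gaussian shifts, the integer case reduces to the hypermetric inequalities used to study $\ell_1$-rigid metrics [14]. The stability proof tests a martingale against functions that are convex in prescribed directions, an idea from [15].

## 3 LEARNING ATTRIBUTES FROM CLASS LABELS

We observe the image distributions $P^{(1)},\dots,P^{(K)}$ of $K$ classes and ask two questions.

**Problem 1: Exact fit.** When must a model that reproduces these distributions have the true attributes?

**Problem 2: Approximate fit.** How much can its switches err when the fit is only approximate?

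### 3.1 MASKED SWITCH MODELS

**Data generating process.** The *table* $\mathbf T\in\{0,1\}^{K\times m}$ has rows $\mathbf T^{(k)}$ and no constant column. The attributes have disjoint *masks* $B_1,\dots,B_m\subseteq\{1,\dots,N\}$. Given $v\in\{0,1\}^m$, the model generates

$$z\sim\prod_{n=1}^N p_n^{v_{i(n)}}(z_n\mid z_{<n}),\qquad x=g(z),\tag{1}$$

where $i(n)$ is the attribute whose mask contains $n$. A coordinate in no mask is *content* and has a single mechanism. Every model in this paper satisfies:

- *C1 (Positive mechanisms):* the conditional densities are Borel and strictly positive.
- *C2 (Injective generator):* $g:\mathbb R^N\to\mathbb R^D$ is Borel and injective.

Any acyclic causal graph is allowed. The process in [1] is the case of independent blocks. Its causal conditioning step simply produces another binary table.

Let $P_v$ be the law of $x$, so that $P^{(k)}=P_{\mathbf T^{(k)}}$. By C2, $z$ is a Borel function of $x$. Define the *score* of attribute $i$ as $\ell_i(x)=\sum_{n\in B_i}\log r_n$, where $r_n=p_n^1/p_n^0$. Then

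$$dP_v=e^{v\cdot\ell}\,dP_0.\tag{2}$$

An attribute is *active* if its score is not almost surely zero.

A *split* is a partition of the classes into two nonempty sets, and we name it by either side. Attribute $i$ induces the split $S_i=\{k:\mathbf T^{(k)}_i=1\}$. We assume that the true splits are distinct, since attributes that always change together act as one. All other splits are *spurious*.

**Estimation model.** A *learner* is any model of the form (1) on the same classes, with its own table $\hat{\mathbf T}$, number of attributes, latent dimension and generator. It may repeat splits. It *fits* if $\hat P^{(k)}=P^{(k)}$ for all $k$.

A learned setting $\hat v$ is *compatible* with $v$ if $\hat v_j=v_i$ whenever learned column $j$ equals true column $i$, and $\hat v_j=1-v_i$ whenever it is the complement. Switches with spurious splits may be set arbitrarily. The learner *recovers* the model if

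$$\hat P_{\hat v}=P_v\quad\text{for every } v\in\{0,1\}^m\text{ and every compatible }\hat v.\tag{3}$$

Let $\tilde\ell_i$ be the sum of the learned scores with split $S_i$, with a minus sign for complemented columns. By (2), a fitting learner satisfies (3) exactly when its spurious attributes are inactive and $\tilde\ell_i=\ell_i$ for all $i$.

### 3.2 DETECTING SPURIOUS ATTRIBUTES

Consider three classes: plain faces, bearded faces and faces with glasses. The function $p_{\rm beard}\,p_{\rm glasses}/p_{\rm plain}$ is the density of bearded faces with glasses, so it integrates to one. With either other class in the denominator, the integral exceeds one. Normalization therefore reveals which class is the plain one.

In general, for $b\in\mathbb R^K$ with $\sum_kb_k=1$, put

$$H(b)=\int\prod_k\Big(\frac{dP^{(k)}}{dP^{(1)}}\Big)^{b_k}dP^{(1)},\qquad b(S)=\sum_{k\in S}b_k,\qquad a_b(S)=b(S)\big(b(S)-1\big).$$

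The data determine $H(b)$. The number $a_b(S)$ is the same for both sides of a split.

**Lemma 1.** *In any model, if $a_b(S_i)\ge0$ for all active $i$, then $H(b)\ge1$. If $a_b(S_i)\le0$ for all active $i$, then $H(b)\le1$. In either case, $H(b)=1$ exactly when all these numbers vanish.*

Call $b$ *admissible* if $\sum_kb_k=1$ and $v=\sum_kb_k\mathbf T^{(k)}$ lies in $\{0,1\}^m$. We then say that $b$ *represents* $v$. By (2), $H(b)$ is the mass of $P_v$, which is one. The spurious attributes of a fitting learner must therefore offset each other.

**Definition.** A set $J$ of spurious splits is *balanced* if, for every admissible $b$, the numbers $a_b(S)$, $S\in J$, either all vanish or include both a positive and a negative number. The table is *rigid* if its rows affinely span $\mathbb R^m$ and no nonempty set of spurious splits is balanced.

Both notions depend on the table alone.

### 3.3 IDENTIFIABILITY GUARANTEES

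The formal statements and proofs are in Appendices A–C.

**Theorem 1** (Exact criterion, informal). *Among models satisfying C1–C2, a set of spurious splits can be the set of active spurious splits of an exact fit if and only if it is balanced. Every fitting learner recovers every model with table $\mathbf T$ if and only if $\mathbf T$ is rigid.*

Thus the signs in Lemma 1 are the only obstruction that the table imposes. The counterexamples are smooth, and their true models have independent scalar factors, as in [1]. Their learners may have dependent latent coordinates.

**Theorem 2** (Stability, informal). *Assume C1–C2 and a rigid table. Let a learner of any size match each class within $\varepsilon$ in total variation. Then (3) holds up to total variation $O(\sqrt\varepsilon)$ if the true scores are bounded, and up to $\varepsilon^{1/2-o(1)}$ if they are sub-Gaussian. The constants depend only on the true model. The exponent $1/2$ cannot be improved in the sub-Gaussian statement.*

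Since (3) leaves the spurious switches free, the bound also controls their joint effect, however many there are.

## 4 CONSEQUENCES AND EXAMPLES

We assume C1–C2 throughout. Proofs are in Appendix D.

### 4.1 RIGID TABLES

**Corollary 1.** *If the differences of the rows of $\mathbf T$ generate the group $\mathbb Z^m$, then $\mathbf T$ is rigid.*

The variability condition says that every unit vector is a row difference, so it implies rigidity.

Random tables are also usually rigid. Take one zero row and $m+u$ rows with independent Bernoulli($\rho$) entries, where $m^{-1+\gamma}\le\rho\le1/2$ and $\gamma\in(0,1)$, $u\ge1$ are fixed. Nguyen and Wood [16, Corollary 1.5] show that the random rows generate $\mathbb Z^m$ with probability tending to $\prod_{k>u}\zeta(k)^{-1}$. Hence $m+8$ classes suffice with probability above $0.99$ for large $m$. Every rigid table needs at least $m+1$.

**Corollary 2** (Latent factors without attribute labels). *Suppose that the true model and a fitting learner each have $m$ attributes, independent latent coordinates, one coordinate per mask, and scores strictly monotone in that coordinate. If $\mathbf T$ is rigid, then after a permutation each learned attribute factor is almost surely an invertible function of the true one.*

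This is the conclusion of Theorem 1 of [1], with the attribute labels hidden. Monotonicity of the scores is the property for which that proof invokes its assumption A3.

**A checkable certificate.** The true model and the learner belong to the same class, so their roles can be exchanged. If a learner fits and *its own* table is rigid, Theorem 1 shows that its active splits are exactly the true active splits.

### 4.2 READING THE TABLE FROM A CLASSIFIER

Let $A_{kl}=\{j:\mathbb E_{P^{(j)}}[dP^{(l)}/dP^{(k)}]=1\}$. The integrand is the posterior odds of the Bayes classifier with a uniform prior.

**Corollary 3.** *Suppose that all attributes are active and the variability condition holds. Then the true splits are exactly those pairs $\{A_{kl},A_{lk}\}$ that partition the classes.*

So $K^3$ expectations give the table, without fitting a generator. The rule parallels Djoković's construction for subgraphs of hypercubes [17].

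### 4.3 A TABLE THAT IS NOT RIGID

Take the rows $000,110,101,011$, which affinely span $\mathbb R^3$, and let $x\sim\mathcal N((v,0),I_4)$. The class means form a regular tetrahedron of side $\sqrt2$, as do the four unit vectors of $\mathbb R^4$.

A learner with the one-hot table, $\hat z\sim\mathcal N(\hat v,I_4)$ and a suitable isometry as generator therefore fits. All four of its attributes are spurious. Its table contains four ones and the true table contains six, so an $\ell_1$ penalty on the labels prefers the wrong table.

## 5 LIMITATIONS, DISCUSSION, AND CONCLUSION

We identify attributes, scores and distributions. These do not determine a multidimensional latent block or the edit of an individual image. Positivity excludes classes with disjoint supports, and injectivity excludes generators that discard latent information.

Necessity in Theorem 1 is a worst-case statement over our model class. A table that is not rigid may still suffice for particular mechanisms or restricted learners. The constants in Theorem 2 may grow rapidly with the table, and we give no efficient general test for rigidity.

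Within these limits, the table alone decides whether class labels are guaranteed to determine the attributes. The variability already assumed in the supervised theory is enough.

# Appendix

## SUMMARY OF THE APPENDIX

- Section A proves Lemma 1 and the identifiability criterion.
- Section B constructs the learners needed for the converse.
- Section C proves stability.
- Section D proves the corollaries.

## A PROOF OF THE IDENTIFIABILITY CRITERION

*Proof of Lemma 1.* By (2), $H(b)=\mathbb E_{P_0}e^{\theta\cdot\ell}$, where $\theta_i=b(S_i)$ for active $i$ and $\theta_i=0$ otherwise. Give coordinate $n$ the exponent $\vartheta_n=\theta_{i(n)}$. For content, put $r_n=1$ and $\vartheta_n=0$. Let $H_n=\mathbb E_{P_0}\prod_{j\le n}r_j^{\vartheta_j}$, so that $H_0=1$ and $H_N=H(b)$.

We have $\mathbb E_{P_0}[r_n\mid z_{<n}]=1$. The function $r\mapsto r^\vartheta$ is convex if $\vartheta(\vartheta-1)\ge0$ and concave if $\vartheta(\vartheta-1)\le0$. By conditional Jensen, $H_n$ is nondecreasing in the first case of the lemma and nonincreasing in the second.

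Suppose that $H_N=1$. All factors are positive, so each Jensen step is an equality almost surely. If $\vartheta_n\notin\{0,1\}$, strict convexity or concavity gives $r_n=1$ almost surely. Hence no active attribute has $\theta_i\notin\{0,1\}$. Conversely, if $\theta\in\{0,1\}^m$, then $H(b)$ is the mass of $P_\theta$. ∎

**Lemma 2.** *Let $J$ be balanced and $S\in J$. Then $b(S)\in\{0,1\}$ for every admissible integer vector $b$. Moreover, some affine function $u$ satisfies $u(\mathbf T^{(k)})=\mathbf 1_S(k)$ for all $k$.*

*Proof.* For integer $b$, all values of $a_b$ are nonnegative, so they vanish on $J$. This is the first claim.

Let $c\in\mathbb Z^K$ satisfy $\sum_kc_k=0$ and $\sum_kc_k\mathbf T^{(k)}=0$. Then $e_1+tc$ is admissible for every integer $t$, and the first claim forces $c(S)=0$. Such vectors $c$ span the orthogonal complement of the constant vector and the columns of $\mathbf T$. So $\mathbf 1_S$ lies in the span of the constant vector and the columns. ∎

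**Theorem 1** (Exact criterion, **formal**). *Let $\mathbf T$ have distinct splits, and let all models satisfy C1–C2.*

*(a) For every model with table $\mathbf T$ and every fitting learner, the spurious splits induced by active learned attributes form a balanced set.*

*(b) Every balanced set arises in this way. Both models can be taken to have smooth densities and diffeomorphic generators. The true model can be taken to have independent coordinates, with scores $\ell_i=z_i$.*

*(c) Every fitting learner recovers every model with table $\mathbf T$ if and only if $\mathbf T$ is rigid.*

*Proof.* (a) Let $J$ be the set in question and let $b$ be admissible. The true model gives $H(b)=1$, and $a_b$ vanishes on the true splits. Apply Lemma 1 to the learner. If $a_b$ does not take both signs on $J$, then it vanishes on $J$.

(b) This is proved in Section B.

(c) Let $\mathbf T$ be rigid. By (a), all spurious attributes of a fitting learner are inactive. Computing $\log(dP^{(k)}/dP^{(1)})$ in both models gives

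$$(\mathbf T^{(k)}-\mathbf T^{(1)})\cdot(\ell-\tilde\ell)=0\quad\text{almost surely, for all }k.$$

The row differences span $\mathbb R^m$, so $\tilde\ell=\ell$ and (3) holds.

Conversely, a nonempty balanced set gives a counterexample by (b). If instead the rows lie in an affine hyperplane, take $P_v=\mathcal N(v,I_m)$ with the identity as generator. Let the learner be the same model followed by reflection in that hyperplane. It fits, but (3) fails at any vertex of the cube outside the hyperplane. ∎

## B REALIZING EVERY BALANCED SET

We build a learner that first uses the spurious attributes and then cancels their effect using only true attributes.

Call a positive density $f$ on $\mathbb R$ a *switch density* if $\int e^yf(y)\,dy=1$. If the off-mechanism of a coordinate $y$ is a switch density $f$, possibly depending on earlier coordinates, we take $e^yf$ as its on-mechanism. The log-ratio is then $y$ itself. Mixtures of switch densities are switch densities.

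We use two examples. The first is the density $\varphi_s$ of $\mathcal N(-s/2,s)$, which satisfies $\int e^{\theta y}\varphi_s=e^{s\theta(\theta-1)/2}$. The second is

$$q(y)\propto e^{-y/2}/\cosh y,$$

which satisfies $e^yq(y)=q(-y)$. Since $(\log q)'=-\tfrac12-\tanh y$, every derivative of $q$ is $O(q)$, and $q(y+t)\le e^{3|t|/2}q(y)$. Also $q(y)\asymp e^{y/2}$ for $y\le0$, and $q(y)\asymp e^{-3y/2}$ for $y\ge0$.

Put $Q(\xi)=\prod_{i=1}^mq(\xi_i)$. Let $\mathcal B$ be the space of smooth functions on $\mathbb R^m$ whose partial derivatives of every order, including zero, are $O(Q)$. Write $\|f\|_Q=\sup|f|/Q$ and $A_i=\partial_i^2+\partial_i$.

Choose $\psi_0,\psi_1\in C_c^\infty(\mathbb R)$ with $\int e^{jt}\psi_{j'}(t)\,dt=\mathbf 1[j=j']$ for $j,j'\in\{0,1\}$. Put $\Psi_v(\xi)=\prod_i\psi_{v_i}(\xi_i)$.

**Lemma 3.** *Suppose that $f\in\mathcal B$ and $\int e^{v\cdot\xi}f(\xi)\,d\xi=0$ for all $v\in\{0,1\}^m$. Then $f=\sum_iA_ih_i$, with $h_i\in\mathcal B$ and $\|h_i\|_Q\le C_m\|f\|_Q$.*

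*Proof.* Define

$$E_if(\xi)=\sum_{j=0}^1\psi_j(\xi_i)\int e^{jt}f(\xi_1,\dots,\xi_{i-1},t,\xi_{i+1},\dots,\xi_m)\,dt.$$

This operator preserves $\mathcal B$ and is bounded for $\|\cdot\|_Q$. The hypothesis gives $E_m\cdots E_1f=0$. Hence $f=\sum_if_i$, where $f_i=(1-E_i)E_{i-1}\cdots E_1f$.

On each line in direction $i$, the function $f_i$ integrates to zero against both $1$ and $e^{\xi_i}$. We may therefore set

$$h_i(\xi)=\int_{-\infty}^0(1-e^t)f_i(\xi+te_i)\,dt=-\int_0^\infty(1-e^t)f_i(\xi+te_i)\,dt.$$

Then $\partial_ih_i=\int_{-\infty}^0e^tf_i(\xi+te_i)\,dt$ and $\partial_i^2h_i=f_i-\partial_ih_i$. So $A_ih_i=f_i$.

For $\xi_i\le0$, use the first formula and $\int_{-\infty}^0q(\xi_i+t)\,dt\le Cq(\xi_i)$. For $\xi_i\ge0$, use the second and $\int_0^\infty e^tq(\xi_i+t)\,dt\le Cq(\xi_i)$. This proves the norm bound. Both formulas commute with differentiation, so $h_i\in\mathcal B$. ∎

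*Proof of Theorem 1(b).* Let $J$ be balanced. Complementing a column changes neither the splits nor the admissible vectors, so assume that $\mathbf T^{(1)}=0$. Let $W$ be the linear span of the rows. Name each $S\in J$ by its side that does not contain class 1. Lemma 2 gives $u_S\in\mathbb R^m$ with $u_S\cdot\mathbf T^{(k)}=\mathbf 1_S(k)$.

Put $a_S(v)=(u_S\cdot v)(u_S\cdot v-1)$. Every vertex $v\in W\cap\{0,1\}^m$ is represented by an admissible $b$, and then $a_S(v)=a_b(S)$. Let $V$ be the set of these vertices at which some $a_S(v)$ is nonzero. At each $v\in V$, both signs occur.

The learner has coordinates $(\zeta,y,y')\in\mathbb R^m\times\mathbb R^J\times\mathbb R^m$, in that order. Its table consists of the columns of $\mathbf T$ and the columns $\mathbf 1_S$, $S\in J$. Attribute $i$ has mask $\{\zeta_i,y_i'\}$, and attribute $S$ has mask $\{y_S\}$. Write

$$Uy=\sum_Sy_Su_S,\qquad\xi=\zeta+Uy,\qquad L=\xi+y'.$$

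We specify the all-off density $\hat p_0$ so that each successive conditional is a switch density. The latent density of class $k$ is then

$$e^{\mathbf T^{(k)}\cdot L}\,\hat p_0.\tag{4}$$

Each attribute $S$ has score $y_S$, so it is active.

**Step 1: Introducing the spurious attributes.** Let $\zeta\sim Q$. For small $s>0$, let $\kappa_0(y)=\prod_S\varphi_s(y_S)$. Let $\kappa_S$ be the same product with factor $S$ replaced by $\varphi_{s+1}(y_S)$. Draw $y$ from

$$\kappa(y\mid\zeta)=\Big(1-\sum_Sw_S(\zeta)\Big)\kappa_0(y)+\sum_Sw_S(\zeta)\kappa_S(y).$$

The weights $w_S\in C_c^\infty(\mathbb R^m)$, chosen below, are nonnegative with sum at most one. Each successive conditional is a mixture of $\varphi_s$ and $\varphi_{s+1}$, and so is a switch density.

Let $\mu$ be the density of $\xi$. For every vertex $v$,

$$\int e^{v\cdot\xi}\mu=e^{s\sum_Sa_S(v)/2}\big(1+\Lambda(w)_v\big),\qquad\Lambda(w)_v=\sum_Sc_S(v)\int w_S(\zeta)e^{v\cdot\zeta}Q(\zeta)\,d\zeta,\tag{5}$$

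where $c_S(v)=e^{a_S(v)/2}-1$ has the sign of $a_S(v)$.

We claim that $\Lambda$ maps the nonnegative tuples of test functions onto $\mathbb R^V$. The image is a convex cone. If it is not the whole space, some $\lambda\ne0$ satisfies $\lambda\cdot\Lambda(w)\ge0$ for all such tuples. Then

$$\sum_{v\in V}\lambda_vc_S(v)e^{v\cdot\zeta}\ge0\quad\text{for all }S\in J\text{ and }\zeta\in\mathbb R^m.$$

Choose $v^*$ with $\lambda_{v^*}\ne0$. Since both signs occur at $v^*$, some $S$ has $\lambda_{v^*}c_S(v^*)<0$. Take $\zeta=t(2v^*-\mathbf 1)$ and let $t\to\infty$. The term of $v^*$ dominates and the sum becomes negative, a contradiction.

The map $\Lambda$ does not depend on $s$. Fix preimages of the signed unit vectors of $\mathbb R^V$. Nonnegative combinations of them solve

$$\Lambda(w)_v=e^{-s\sum_Sa_S(v)/2}-1\quad(v\in V)$$

with $\sup w_S=O(s)$. These weights are valid for small $s$. By (5),

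$$\int e^{v\cdot\xi}\mu=1\quad\text{for every }v\in W\cap\{0,1\}^m.\tag{6}$$

We have $\mu(\xi)=\int Q(\xi-Uy)\,\kappa(y\mid\xi-Uy)\,dy$. The bounds on $q$ give $\mu\in\mathcal B$ and

$$\|\mu-Q\|_Q\le\int\big(e^{3\|Uy\|_1/2}-1\big)\kappa_0(y)\,dy+O(s)\longrightarrow0\quad\text{as }s\to0.$$

**Step 2: Cancelling their effect.** For each vertex $v\notin W$, choose a vector $n_v\perp W$ with $n_v\cdot v=1$. Put $\beta_v=\int e^{v\cdot\xi}(Q-\mu)$, so that $|\beta_v|\le\|Q-\mu\|_Q$. Define

$$f=Q-\mu+\sum_{v\notin W}\beta_v\,\partial_{n_v}\Psi_v.$$

By (6) and integration by parts, $f$ satisfies the hypothesis of Lemma 3. Also $\|f\|_Q\to0$ as $s\to0$. Write $f=\sum_iA_ih_i$ as in that lemma, and set

$$\omega_i=h_i/\mu,\qquad\chi=(q''+q')/q.$$

The function $\chi$ is a polynomial in $\tanh$, so it is bounded. Fix $s$ so small that $\mu\ge Q/2$ and $\sum_i\sup|\omega_i|\sup|\chi|\le1/2$. Given $(\zeta,y)$, draw $y'$ from

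$$Q(y')\Big(1+\sum_i\omega_i(\xi)\chi(y_i')\Big).$$

Integration by parts gives $\int q\chi=\int e^tq(t)\chi(t)\,dt=0$. So this is a positive density, and its $i$-th successive conditional is

$$q(y_i')\,\frac{1+\sum_{j\le i}\omega_j(\xi)\chi(y_j')}{1+\sum_{j<i}\omega_j(\xi)\chi(y_j')},$$

which is a switch density. The density of $L$ is

$$\mu*Q+\sum_ih_i*A_iQ=(\mu+f)*Q=Q*Q+\sum_{v\notin W}\beta_v\,\partial_{n_v}(\Psi_v*Q).$$

The last sum integrates to zero along each translate of $W^\perp$. Hence the orthogonal projection $L_W$ of $L$ onto $W$ has the same law as it would under $Q*Q$.

**Step 3: Choosing the generators.** Let the true model output $x=(z,z_c)$. The coordinates $z_1,\dots,z_m$ are independent, each with switch density $q*q$. The content $z_c$ is an independent standard Gaussian in $\mathbb R^{m+|J|}$. If $p_0$ is the all-off density, class $k$ has density $e^{\mathbf T^{(k)}\cdot z}p_0$.

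The functions $w_S,\omega_i,\chi$ have bounded derivatives of every order. So $p_0$ and $\hat p_0$ are positive Schwartz functions on spaces of the same dimension. Choose linear coordinates that begin with $z_W$ for the true model and with $L_W$ for the learner. These initial blocks have the same law.

In each space, replace every later coordinate by the standard normal quantile of its conditional distribution function given the earlier coordinates [18]. Marginals of positive Schwartz densities are positive and Schwartz. Each resulting map is therefore smooth, triangular and bijective, with positive diagonal derivatives, and so is a diffeomorphism. Both maps produce the common initial marginal times a standard Gaussian.

Composing one map with the inverse of the other gives a diffeomorphism $\hat g$ that carries $\hat p_0$ to $p_0$ and $L_W$ to $z_W$. Since $\mathbf T^{(k)}\in W$, it carries (4) to $e^{\mathbf T^{(k)}\cdot z}p_0$. The learner fits, and its active spurious splits are exactly $J$. ∎

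## C PROOF OF STABILITY

Let $\pi(x)$ be the true class posterior under the uniform prior. Put $t(\delta)=\max_vP_v(\min_k\pi_k<\delta)$.

**Theorem 2** (Stability, **formal**). *Let $\mathbf T$ be rigid. There are $C,c>0$, depending only on $\mathbf T$, with the following property. Take any model with table $\mathbf T$ and any learner, both satisfying C1–C2, with $\max_k\mathrm{TV}(\hat P^{(k)},P^{(k)})\le\varepsilon\le1$. Then for all $\delta\in(0,1/K]$, all $v$ and all compatible $\hat v$,*

$$\mathrm{TV}(\hat P_{\hat v},P_v)\le C\delta^{-c}\sqrt{\varepsilon+t(\delta)}.$$

*Proof.* Put $\eta=\varepsilon+t(\delta)\le2$. In this proof, $\lesssim$ and $O(\cdot)$ hide factors $C\delta^{-c}$ with $C,c$ depending only on $\mathbf T$. We use finitely many admissible vectors, all chosen from $\mathbf T$ alone. For signed measures, $\|\cdot\|$ is the total variation norm.

Let $\bar P$ and $R$ be the uniform mixtures of the true and learned classes. Expectations are under $R$. Let $\hat\pi$ be the learned posterior, and extend both posteriors arbitrarily to null sets. Since $\pi_k\bar P=P^{(k)}/K$ and $\hat\pi_kR=\hat P^{(k)}/K$,

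$$\|\bar P-R\|\le2\varepsilon,\qquad\mathbb E\|\hat\pi-\pi\|_1\le4\varepsilon.\tag{7}$$

Reveal the learned coordinates in order, and put $\Pi_n=\mathbb E[\hat\pi\mid\hat z_{\le n}]$. This martingale starts at the uniform vector and, by C2, ends at $\hat\pi$. Content coordinates leave it unchanged, and we omit them from all sums.

For any other coordinate $n$, let $\hat S_n$ be the set of classes in which its attribute is on. Bayes' rule multiplies the entries of $\Pi_{n-1}$ in $\hat S_n$ by $\hat r_n$ and renormalizes. Thus

$$\log\hat r_n=\operatorname{logit}\Pi_n(\hat S_n)-\operatorname{logit}\Pi_{n-1}(\hat S_n).\tag{8}$$

The increments $d_n=\Pi_n(\hat S_n)-\Pi_{n-1}(\hat S_n)$ are martingale differences with $|d_n|\le1$.

**Step 1: Localization.** Let $\Omega$ be the convex set of probability vectors whose entries are all at least $\delta/2$. Let $\tau$ be the first $n$ with $\Pi_n\notin\Omega$, or $\infty$ if there is none.

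When $\tau<\infty$, some entry of $\Pi_\tau$ is below $\delta/2$. By Markov's inequality, that entry of $\hat\pi$ is below $3\delta/4$ with conditional probability at least $1/3$. This requires $\min_k\pi_k<\delta$ or $\|\hat\pi-\pi\|_1>\delta/4$. So (7) gives

$$R(\tau<\infty)\lesssim\eta.\tag{9}$$

Let $b$ represent $v$, and put $F_b(p)=K\prod_kp_k^{b_k}$. Then $P_v=F_b(\pi)\bar P$ and $F_b(\Pi_0)=1$. Define $\nu_b=F_b(\hat\pi)\mathbf 1[\tau=\infty]\,R$.

Let $\tilde F$ be $F_b$ composed with the nearest-point projection onto $\Omega$. Its supremum and its Lipschitz constant are $\lesssim1$. Compare successive measures in the list

$$P_v,\quad\tilde F(\pi)\bar P,\quad\tilde F(\pi)R,\quad\tilde F(\hat\pi)R,\quad\nu_b.$$

The definition of $t(\delta)$ controls the first difference, (7) the next two, and (9) the last. Therefore

$$\|P_v-\nu_b\|\lesssim\eta.\tag{10}$$

**Step 2: Spurious coordinates barely move the posterior.** For $n<\tau$, the segment from $\Pi_{n-1}$ to $\Pi_n$ lies in $\Omega$. Along it, the proportions within $\hat S_n$ and within its complement are fixed.

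Write $s=p(\hat S_n)$ and $\theta=b(\hat S_n)$. On the segment, $F_b$ is a constant multiple of $s^\theta(1-s)^{1-\theta}$. Its second derivative in $s$ is $a_b(\hat S_n)F_b/(s^2(1-s)^2)$. Taylor's formula gives

$$F_b(\Pi_n)-F_b(\Pi_{n-1})=\alpha_nd_n+a_b(\hat S_n)\beta_nd_n^2,\qquad1\lesssim\beta_n\lesssim1.$$

The first derivative $\alpha_n$ depends only on $\hat z_{<n}$, and $|\alpha_n|\lesssim1$ for all $n\le\tau$.

Sum over $n<\tau$ and take expectations. The left side becomes $\|\nu_b\|-1+O(\eta)$, which is $O(\eta)$ by (9) and (10). Also $\mathbb E\sum_{n\le\tau}\alpha_nd_n=0$, and dropping the term $n=\tau$ costs $O(\eta)$. Hence

$$\Big|\mathbb E\sum_{n<\tau}a_b(\hat S_n)\beta_nd_n^2\Big|\lesssim\eta.\tag{11}$$

True splits contribute zero to (11). For a spurious split $S$, let $D_S$ be the expected sum of $d_n^2$ over the coordinates $n<\tau$ with that split.

We now remove the spurious splits one at a time. While the remaining set is nonempty, rigidity supplies an admissible $b$ for which $a_b$ does not take both signs on that set and is nonzero at some member $S$. Remove $S$. By (11),

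$$D_S\lesssim\eta+\sum_{S'\text{ removed earlier}}D_{S'}.$$

There are fewer than $2^K$ steps, so

$$\sum_{S\text{ spurious}}D_S\lesssim\eta.\tag{12}$$

**Step 3: Comparing the generated distributions.** Let $b$ represent $v$, and let $\hat v$ be compatible with $v$. Applying (2) to the learner gives

$$d\hat P_{\hat v}=e^GF_b(\hat\pi)\,dR,\qquad G=\sum_n\gamma_n\log\hat r_n.$$

Here $\gamma_n$ is the setting that $\hat v$ gives to the attribute of coordinate $n$, minus $b(\hat S_n)$. So $|\gamma_n|\lesssim1$. By compatibility, $\gamma_n=0$ unless $\hat S_n$ is spurious.

By (8), $\log\hat r_n=\alpha_n'd_n+O(d_n^2)$ for $n<\tau$. The coefficient $\alpha_n'$ depends only on $\hat z_{<n}$, and $|\alpha_n'|\lesssim1$ for $n\le\tau$.

Let $Y=\sum_{n\le\tau}\gamma_n\alpha_n'd_n$. Orthogonality of martingale differences, together with (9) and (12), gives $\mathbb EY^2\lesssim\eta$. Using (12) again for the quadratic terms,

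$$\mathbb E\big[|G|;\,\tau=\infty\big]\lesssim\sqrt\eta.$$

The distance $\mathrm{TV}(\hat P_{\hat v},P_v)$ is the mass of the positive part of $P_v-\hat P_{\hat v}$. Since $(1-e^G)_+\le|G|$,

$$\mathrm{TV}(\hat P_{\hat v},P_v)\le\|P_v-\nu_b\|+\mathbb E\big[F_b(\hat\pi)(1-e^G)_+;\,\tau=\infty\big]\lesssim\sqrt\eta.\qquad∎$$

**The two rates.** We have $\min_k\pi_k\ge e^{-\|\ell\|_1}/K$. For bounded scores, $t(\delta)=0$ at a fixed $\delta$, which gives $O(\sqrt\varepsilon)$. If the scores are sub-Gaussian under every $P_v$, we can make $t(\delta)\le\varepsilon$ with $\log(1/\delta)=O(\sqrt{\log(1/\varepsilon)})$. This gives $\varepsilon^{1/2-o(1)}$ as $\varepsilon\to0$.

**Sharpness.** Take the rigid table with rows $00,10,01$, and let $x\sim\mathcal N((v,0),I_3)$. Give the learner a third, spurious attribute that is on in the last two classes. Let $\hat z\sim\mathcal N((\hat v_1,\hat v_2,s\hat v_3),I_3)$.

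Let $\hat g$ be the rotation about the axis $(1,-1,0)$ that sends $(\tfrac12,\tfrac12,s)$ to $\sqrt{1+2s^2}\,(\tfrac12,\tfrac12,0)$. The class means are correct up to $O(s^2)$, so $\varepsilon=O(s^2)$. The two settings of the spurious switch are at total variation distance of order $s$ from each other. One of them is therefore at distance at least a constant times $\sqrt\varepsilon$ from $P_v$.

## D PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* The rows affinely span $\mathbb R^m$. Suppose that $S$ belongs to a balanced set, and let $u$ be the affine function from Lemma 2. Every vertex $v$ is represented by an integer vector $b$, so $u(v)=b(S)\in\{0,1\}$.

The linear coefficients of $u$ are therefore integers. Their absolute values sum to $\max u-\min u\le1$, with the extremes taken over the cube. So $u$ is constant, or equals $v_i$ or $1-v_i$ for some $i$. None of these defines a spurious split. ∎

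*Proof of Corollary 2.* All true attributes are active. By Theorem 1(c), each true split occurs among the $m$ learned columns, and hence occurs exactly once. For the corresponding permutation $\sigma$, we have $\ell_i(z_i)=\pm\hat\ell_{\sigma(i)}(\hat z_{\sigma(i)})$ almost surely. Both functions are strictly monotone. ∎

*Proof of Corollary 3.* Let $I$ be the set of attributes on which rows $k$ and $l$ differ. Apply Lemma 1 with $b=e_j+e_l-e_k$. It shows that $j\in A_{kl}$ exactly when $\mathbf T^{(j)}+\mathbf T^{(l)}-\mathbf T^{(k)}\in\{0,1\}^m$. This holds exactly when row $j$ agrees with row $k$ on $I$.

If $I$ is empty, both $A_{kl}$ and $A_{lk}$ contain every class. If $I=\{i\}$, they form the split of attribute $i$. If $|I|\ge2$, they cannot partition the classes, since two attributes would then induce the same split. The variability condition supplies a pair with $I=\{i\}$ for every $i$. ∎
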